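# Learning by Repeated Markov Resampling: An Exact Limit in a Gaussian Linear Model and Faster Rates Under Cusped Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Markov resampling uses the losses of a preliminary model to choose $m$ training examples and then refits. We ask how much is gained when this step is repeated on fresh candidates. For least squares with $d$ Gaussian inputs, $m\ge2d$, and Gaussian scale-mixture noise, we prove a lower bound for every rule that sees the candidates only through their current residuals. The bound solves a scalar equation and holds for a number of rounds exponential in $d$. If the noise has finite variance and a bounded density, the Metropolis rule of Gong, Zou, and Xu, run at low temperature, satisfies a matching upper bound. For $d\gg\log m$ and polynomially many rounds, the best excess risk under Gaussian noise is asymptotically one half of the i.i.d. value. If the noise density has a cusp of order $\gamma\in(0,2)$ and $d=o(m)$, it has order $(d/m)^{2/\gamma}$ instead of $d/m$. We also treat $\ell_1$-regularized regression with a $C^\infty$ kernel, regular inputs on a cube, and a target in the kernel's Hilbert space. Under symmetric unimodal noise with finite variance and such a cusp, repeated resampling gives the rate $m^{-2/\gamma+\varepsilon}$. For Laplace noise this is nearly $m^{-2}$, while the minimax error from $m$ i.i.d. examples is at least of order $m^{-1}$. Each fit uses $m$ examples, but polynomially more candidates are inspected.

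**Index Terms**—$\ell_1$ regularization, data selection, learning rates, least square regression, Markov resampling.

## I. Introduction

Least square regression with an $\ell_1$-regularizer ($\ell_1$-LSR) carries the Lasso [2] over to kernel expansions, and its learning rates for independent and identically distributed (i.i.d.) samples have been studied in detail [3], [4]. Gong, Zou, and Xu [1] proposed to improve it by changing the sample. They fit a preliminary model, run a Metropolis-type chain that favors examples with small loss, and refit on the $m$ accepted examples. Their experiments show smaller errors, and they argue that the learning rate is faster. Later work repeats the step [5] or uses gradients in place of losses [6].

The bounds in [1] do not decide whether resampling helps. They concern general uniformly ergodic chains, a class that includes i.i.d. sequences, and in the worst case Markov dependence makes regression harder [7]. Moreover, selection by loss changes the distribution of the labels. Three questions therefore remain. Can resampling improve the rate? Is another selection rule better? What is the most that any such rule can achieve?

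Several lines of work are close to these questions. Ruppert and Carroll [8] studied one step of trimming by preliminary residuals. Shen and Sanghavi [9] and Yuan and Liang [10] bounded the error of iterated trimming under corruption and unequal variances. Gaussian weights on residuals also underlie modal regression [11]. Sharp asymptotics are known for one round of selection [12], [13], for two stages on the same data [14], and for specified iterations on fresh Gaussian batches [15]. Selectors that examine whole examples are studied in [16]–[18]. To our knowledge, none of these works optimizes over all loss-based rules and many rounds, or shows that selection by loss takes least squares beyond the parametric rate under Laplace noise.

Our contributions are as follows. Candidates are fresh in each round and, as in [1], methods are compared at equal training size $m$.

1. For least squares with Gaussian inputs and Gaussian scale-mixture noise, we bound from below the error of every residual-based rule (Theorem 1). For noise with finite variance and bounded density, the acceptance rule of [1] at low temperature matches the bound (Theorem 2).
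2. We evaluate this limit for $d\gg\log m$ and polynomially many rounds. The gain is a factor of two for Gaussian noise. For $d=o(m)$, it is a constant factor if the noise density is twice differentiable at zero, and a change of exponent if the density has a cusp there.
3. For $\ell_1$-LSR with a $C^\infty$ kernel, regular inputs, a target in the kernel's Hilbert space, and finite-variance noise with a cusp of order $\gamma$, we prove the rate $m^{-2/\gamma+\varepsilon}$ (Theorem 3).

Section II gives the definitions. Section III states the lower bound, and Section IV gives the algorithm and its guarantees. Section V works out examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Learning With $\ell_1$-Regularizer

Examples $z=(x,y)$ follow a law $\rho$ with $y=f_\rho(x)+\xi$. The noise $\xi$ is independent of $x$ and has an even density $p$. We write $\sigma^2=\mathbb E\xi^2$. The excess risk of $f$ is $\|f-f_\rho\|^2$, with the norm of $L^2(\rho_X)$.

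Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Given $m$ examples, $\ell_1$-LSR returns $f=\sum_ic_iK(x_i,\cdot)$, where $c$ minimizes

$$\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\sum_{i=1}^m|c_i|.\tag{1}$$

**Definition 1.** In the *linear model*, $x\sim N(0,I_d)$, $f_\rho(x)=\langle\theta^*,x\rangle$, and $\xi=\sqrt V g$, where $g\sim N(0,1)$ is independent of the random variance $V\in(0,\infty)$. The learner is ordinary least squares. We assume $m\ge2d\ge4$ and put $\kappa=d/(m-d)$.

This learner is the limit of (1) for the linear kernel as $\lambda\to0$. If $\sigma^2<\infty$ and $d\to\infty$, its excess risk on i.i.d. data is $(1+o(1))\kappa\sigma^2$ in probability. The noise class contains the Gaussian, Student, and Laplace laws, and all densities proportional to $e^{-|s|^\gamma}$ with $0<\gamma\le2$ [19].

**Definition 2.** The noise has a *cusp of order* $\gamma\in(0,2)$ if $p$ is continuous, nonincreasing on $[0,\infty)$, continuously differentiable on $(0,1]$, and

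$$c_1s^{\gamma-1}\le-p'(s)\le c_2s^{\gamma-1},\qquad0<s\le1,$$

for some $c_1,c_2>0$. Laplace noise has $\gamma=1$.

### B. Resampling Processes

**Definition 3.** A *residual-based rule* starts from the fit $f_0$ to $m$ i.i.d. examples. In round $j=0,1,\dots$, it receives a fresh i.i.d. stream of candidates and observes only their residuals $y-f_j(x)$. It selects $m$ distinct candidates, and $f_{j+1}$ is the fit to these. We write $t_j=\|f_j-f_\rho\|^2$.

The rule may be randomized, may inspect any number of residuals, and may know $\rho$ and all earlier rounds. The definition covers trimming, selection of hard examples, and every Markov acceptance rule driven by the current losses.

## III. Bounds of Generalization Performance

In the linear model, define for $t,a>0$

$$S(t)=\frac{\mathbb E[V(V+t)^{-3/2}]}{\mathbb E[(V+t)^{-3/2}]},\qquad\tau(a)=\sup\{t>0:t\le aS(t)\},\tag{2}$$

with $\sup\emptyset=0$. We also use

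$$J(t)=\frac{\mathbb E(V+t)^{-3/2}}{\mathbb E(V+t)^{-1/2}},\qquad\Phi(t)=tJ(t).$$

Then $SJ=1-\Phi$ and $t/S=\Phi/(1-\Phi)$. Since $\Phi(t)\to1$ as $t\to\infty$, the number $\tau(a)$ is finite. When positive, it is the largest solution of $t=aS(t)$.

**Theorem 1.** There are absolute constants $c,C>0$ such that, in the linear model, every residual-based rule satisfies

$$\mathbb P\Big\{\min_{0\le j\le T}t_j<\tau\big((1-\varepsilon)\kappa/2\big)\Big\}\le CTe^{-c\varepsilon^4d}$$

for all $0<\varepsilon<1$ and $T\ge1$.

No moment assumption is needed. Because the bound concerns the best iterate, it also covers any stopping rule.

The following heuristic explains (2). A round that moves the model a fraction $\eta$ of the way toward $\theta^*$ adds estimation noise of at least about $\eta\kappa S(t)$. The new error is therefore at least about

$$(1-\eta)^2t+\eta\kappa S(t).$$

Once $t\le\kappa S(t)/2$, no $\eta>0$ makes this smaller than $t$. The limit is approached by many short steps, that is, by selecting very small losses.

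## IV. Learning Strategy With Repeated Markov Resampling

Algorithm 1 keeps the acceptance ratio of [1]. It adds a temperature, starts each chain from loss zero, and repeats the procedure on fresh candidates.

**Algorithm 1: Repeated Markov Resampling**

*Input:* the training size $m$ and temperatures $h_0,\dots,h_{T-1}$.

1. Fit $f_0$ to $m$ i.i.d. examples and set $j=0$.
2. Set $r=0$ and start an empty training set.
3. Draw a fresh candidate and compute $r_*=y_*-f_j(x_*)$. With probability $\min\{1,\exp((r^2-r_*^2)/h_j^2)\}$, add it to the training set and set $r=r_*$.
4. Repeat Step 3 until $m$ candidates have been accepted, and fit $f_{j+1}$ to them.
5. Increase $j$ by one. If $j<T$, return to Step 2. Otherwise output $f_T$.

In the linear model, $p$ is bounded exactly when $\mathbb EV^{-1/2}<\infty$. In that case $\Phi(t)\to0$ as $t\to0$, by dominated convergence, so $\tau(a)>0$ for every $a>0$.

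**Theorem 2.** Consider the linear model with $\sigma^2<\infty$ and $p$ bounded. Put $\tau_-=\tau(\kappa/4)$ and $b=\inf_{0<t\le8\sigma^2}(1-\Phi(t))>0$. There are $c,C>0$, depending only on $b$, with the following property. Let $0<\varepsilon<1$, and run Algorithm 1 at a constant temperature $h$, where

$$0<h\le\frac{c\sqrt{\varepsilon\tau_-}}m,\qquad T\ge\frac{C\sigma^2}{\varepsilon\kappa h^2}\log\frac{8\sigma^2}{\tau_-}.$$

Then

$$\mathbb P\big\{t_T>\tau\big((1+\varepsilon)\kappa/2\big)\big\}\le CT^2e^{-c\varepsilon^4d}+\mathbb P\Big\{\sum_{i=1}^m\xi_i^2>2m\sigma^2\Big\}.$$

The last term concerns only the initial i.i.d. sample and tends to zero by the law of large numbers.

The next theorem treats the kernel method (1). Its noise need not be a scale mixture.

**Theorem 3.** Let $\rho_X$ have a density on $[0,1]^n$ bounded above and below by positive constants. Let $K$ be a $C^\infty$ Mercer kernel on $\mathbb R^n$, and let $f_\rho\in\mathcal H_K$. Suppose that the noise has finite variance and a cusp of order $\gamma\in(0,2)$. Fix $0<\varepsilon<1/2$, and run Algorithm 1 with $\ell_1$-LSR and

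$$\lambda=m^{-4/\gamma-5},\qquad h_j=m^{-1/4}e^{-j/m},\qquad T=\big\lceil(1/\gamma-1/4-\varepsilon/2)\,m\log m\big\rceil.$$

With probability at least $1-Cm^{-1/4}$, the algorithm inspects at most $m^{2+1/\gamma}$ examples and

$$\|f_T-f_\rho\|^2\le m^{-2/\gamma+\varepsilon}.$$

Here $C$ does not depend on $m$.

**Remark 1.** For Laplace noise, the squared Hellinger distance between $p$ and its shift by $u$ is $O(u^2)$. If $K$ is not zero on the cube, the two-point method gives a minimax error of at least $c/m$ on the unit ball of $\mathcal H_K$ from $m$ i.i.d. examples. Theorem 3 gives $m^{-2+\varepsilon}$.

For $p\propto e^{-|s|^\gamma}$ with $\gamma<1/2$, the squared distance is $O(|u|^{1+2\gamma})$ [20]. The minimax error from $N$ examples is then at least $cN^{-2/(1+2\gamma)}$, which equals $cm^{-2/\gamma}$ at $N=m^{2+1/\gamma}$. For this noise, the exponent in Theorem 3 is optimal up to $\varepsilon$ even when every rejected candidate is counted.

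## V. Examples

Fix the noise law and let $m\to\infty$. Call $e_m$ the *resampling limit* if, for every $\varepsilon>0$, both of the following hold with probability tending to one:

- every residual-based rule with polynomially many rounds has excess risk at least $(1-\varepsilon)e_m$;
- Algorithm 1, with suitable temperatures and polynomially many rounds, has excess risk at most $(1+\varepsilon)e_m$.

We say that the limit has *order* $e_m$ if the same holds with positive constants in place of $1\pm\varepsilon$.

**Corollary 1.** Consider the linear model with $\sigma^2<\infty$, $p$ bounded, and $d/\log m\to\infty$. The resampling limit is as follows.

| Noise | Range | Resampling limit |
|---|---|---|
| Gaussian | $m\ge2d$ | $\kappa\sigma^2/2$ |
| $\mathbb EV^{-3/2}<\infty$ | $d=o(m)$ | $\kappa\,p(0)/(-2p''(0))$ |
| Laplace | $d=o(m)$ | $(\pi/16)\,\sigma^2(d/m)^2$ |
| Cusp of order $\gamma$ | $d=o(m)$ | order $(d/m)^{2/\gamma}$ |

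In every row, the i.i.d. value is $\kappa\sigma^2$.

**Corollary 2.** Let $x_1,x_2,\dots$ be independent standard Gaussian features. Let $f_\rho=\sum_k\theta_k^*x_k$ with $\sum_{k>d}(\theta_k^*)^2\asymp d^{-2q}$, where $q>0$. Suppose that the noise is a Gaussian scale mixture with finite variance and a cusp of order $\gamma$. In every round, fit least squares on the first $d\le m/2$ features. For the best choice of $d=d(m)$, the resampling limit has order

$$m^{-2q/(1+\gamma q)}.$$

The corresponding i.i.d. rate is $m^{-2q/(1+2q)}$. At $q=1/2$, resampling turns $m^{-1/2}$ into $m^{-2/(2+\gamma)}$. Thus, in this model, the improvement from $m^{-1/2}$ to $m^{-1}$ sought in [1] is approached as $\gamma\to0$.

## VI. Conclusion

In the linear model, the value of selecting examples by their loss is governed by the equation $t=\kappa S(t)/2$. The Metropolis rule attains this limit, but the proof uses only the sizes of the accepted residuals, and no mixing property. The gain therefore comes from selection, and its size depends on the noise density near zero. For cusped noise, the same mechanism takes $\ell_1$-LSR with a smooth kernel beyond the rate $1/m$.

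Our lower bound concerns unpenalized least squares with Gaussian inputs. It does not cover penalized learners, reused candidates, or rules that examine the inputs.

## Appendix A

### A. Main Tools

We use the scalar, Hilbert-space [21], and matrix [22] forms of the Hoeffding and Bernstein inequalities, together with three standard facts.

**(F1)** For independent $Y_i\ge0$ and $x>0$,
$$\mathbb P\Big\{\sum Y_i\le\sum\mathbb EY_i-x\Big\}\le\exp\Big(-\frac{x^2}{2\sum\mathbb EY_i^2}\Big).$$

**(F2)** If $w$ is a centered Gaussian vector, $\mu$ is fixed, and $P$ is linear, then $\|P(w+\mu)\|$ stochastically dominates $\|Pw\|$ [23].

**(F3)** Let $W$ be an $N\times k$ standard Gaussian matrix with $N>k$. Its polar factor is uniformly distributed and independent of $W^\top W$. For a fixed unit vector $v$, $1/(v^\top(W^\top W)^{-1}v)\sim\chi^2_{N-k+1}$ [24]. Hence, for fixed $e\ne0$, the ratio $\|W^+e\|^2/\|e\|^2$ has the law of a $\mathrm{Beta}(k/2,(N-k)/2)$ variable divided by an independent $\chi^2_{N-k+1}$ variable.

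For $t>0$, let $\nu_r$ be the probability law

$$\nu_r(dv)\propto(v+t)^{-1/2}e^{-r^2/(2(v+t))}\,\mathbb P\{V\in dv\}.$$

Its density with respect to $\nu_0$ is nondecreasing, so $\nu_r$ stochastically dominates $\nu_0$. Under $\nu_0$, the means of $1/(V+t)$ and $V/(V+t)$ are $J(t)$ and $1-\Phi(t)$.

**Lemma 1.** Let $0<s\le t$, $S_0=S(s)$, and $\bar D=(2S_0+s)/(S_0+t)$. Then

$$\mathbb E_{\nu_0}\min\{V/(V+t),\bar D\}\ge S_0J(t).\tag{3}$$

Moreover, $(s/t)^{3/2}S(t)\le S(s)\le S(t)\le\sigma^2$, and $\tau(ca)\le c\,\tau(a)$ for $0<c\le1$.

*Proof:* The function

$$\omega(v)=\Big(\frac{(v+t)(S_0+s)}{(v+s)(S_0+t)}\Big)^{3/2}$$

is nonincreasing and equals one at $S_0$. Hence $v-S_0\ge(v-S_0)\omega(v)$ for all $v$. For $v\le S_0$ we have $v\le\bar D(v+t)$. For $v>S_0$,

$$\bar D(v+t)-S_0\ge\frac{(S_0+s)(v+t)}{S_0+t}=(v+s)\omega(v)^{2/3}\ge(v-S_0)\omega(v).$$

Thus $\min\{v,\bar D(v+t)\}-S_0\ge(v-S_0)\omega(v)$ for all $v$. Multiply by $(v+t)^{-3/2}$ and average over $v=V$. The right side has mean zero by the definition of $S_0$, which proves (3).

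The left side of (3) is at most $S(t)J(t)$, so $S(s)\le S(t)$. Comparing the numerators and denominators in (2) gives $S(s)\ge(s/t)^{3/2}S(t)$. The weights in (2) decrease in $V$, so $S\le\mathbb EV$. Finally, $t\le caS(t)$ implies $t/c\le aS(t/c)$. ∎

Now consider one round in the linear model, with errors $t$ before it and $t'$ after it. As in [15], we separate the direction of the current error from the other directions. Rotate coordinates so that $\theta^*-\theta=\sqrt t\,e_1$. Write the selected design as $[u\ W]$, where $u$ is its first column. The residual vector is $r=\xi+\sqrt t\,u$.

Condition on the past, the rule's randomness, and all residuals of the stream. The selected examples remain independent, and $W$ is standard Gaussian and independent of $(u,V_1,\dots,V_m)$. By Bayes' formula, $V_i\sim\nu_{r_i}$. Given the $V_i$, we have $u=\mu+w$ with independent coordinates

$$\mu_i=\frac{\sqrt t\,r_i}{V_i+t},\qquad w_i\sim N(0,D_i),\qquad D_i=\frac{V_i}{V_i+t}.$$

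Put

$$R=\|r\|^2,\qquad Q=\sum_i\frac{r_i^2}{V_i+t},\qquad A=\langle r,u\rangle=\sqrt t\,Q+\langle r,w\rangle,$$

$$U=\|u\|^2,\qquad U_0=\|w\|^2,\qquad U_1=U-A^2/R.$$

Then $tQ\le R$ and $\|\mu\|^2\le Q$. The quantity $U_1$ is the squared distance from $u$ to the line through $r$. Below, $J$, $\Phi$, and $S$ are evaluated at $t$ unless an argument is shown.

**Lemma 2.** Under this conditioning,

$$\mathbb Ee^{\alpha Q}\le e^{\alpha JR}\qquad(0\le\alpha\le1/2),\tag{4}$$

and

$$t'=(1-\eta)^2t+B,\qquad B=\frac{ZRU_1}U,\qquad\eta\sqrt t=\frac AU+G\sqrt{\frac BU}.\tag{5}$$

Here $Z$, $G$, and $(u,V_1,\dots,V_m)$ are independent, $G\sim N(0,1)$, and $Z$ has the law in (F3) with $N=m-1$ and $k=d-1$. The squared length of the step is $\eta^2t+B$.

*Proof:* The function $\varphi(s)=\log\mathbb E_{\nu_0}e^{-s/(V+t)}$ is convex with $\varphi'(0)=-J$. Therefore

$$\log\mathbb E_{\nu_{r_i}}e^{\alpha r_i^2/(V+t)}=\varphi\big((\tfrac12-\alpha)r_i^2\big)-\varphi\big(\tfrac12r_i^2\big)\le\alpha Jr_i^2.$$

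Summing over $i$ gives (4).

The step $(\eta\sqrt t,\beta)$ is the least squares fit of $r$ on $[u\ W]$. Let $P$ project onto $u^\perp$. Then $\beta=(PW)^+Pr$ and $\|Pr\|^2=RU_1/U$, so (F3) gives the formula for $B=\|\beta\|^2$. Also $\eta\sqrt t=(A-u^\top W\beta)/U$. Given $u$, the vector $W^\top u/\sqrt U$ is standard Gaussian and independent of $PW$. This proves (5). ∎

**Lemma 3.** Consider a round of Algorithm 1 at temperature $h$. Suppose that the residual density $\varrho$ of a candidate satisfies $\varrho\le\bar\varrho$ everywhere and $\varrho\ge\bar\varrho/2$ on $[-h,h]$. Then each candidate is accepted with conditional probability at least $\bar\varrho h/e$. The accepted residuals satisfy

$$\mathbb P\{\max_i|r_i|>hx\}\le Cme^{-x^2/2}\quad(x>0),\qquad\mathbb P\{R<mh^2/576\}\le e^{-m/8}.$$

*Proof:* Put $a(r)=e^{-r^2/h^2}$, $I=\int\varrho a\ge\bar\varrho h/e$, and

$$N(r)=\int\varrho(s)\min\{a(r),a(s)\}\,ds.$$

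The minimum lies between $a(r)a(s)$ and $\sqrt{a(r)a(s)}$, so

$$a(r)I\le N(r)\le\sqrt{2\pi}\,\bar\varrho h\sqrt{a(r)}.$$

The acceptance probability from state $r$ is $N(r)/a(r)\ge I$.

The accepted residuals form a chain that is reversible with respect to $\varrho N$. Its initial density is $\varrho a/I\le\varrho N/I^2$. By invariance, every marginal density is at most $\varrho N/I^2\le Ch^{-1}e^{-r^2/(2h^2)}$. This gives the first bound.

Every transition density is at most $\bar\varrho/I\le e/h$. Thus $|r_i|\ge h/12$ has conditional probability at least $1/2$. By comparison with a binomial variable, it holds for at least $m/4$ indices except with probability $e^{-m/8}$. ∎

## Appendix B

### A. Proofs of Main Results

#### 1) One-Round Estimates

Suppose that $1-\Phi(t)\ge b>0$. Constants in this part depend only on $b$. Let $\vartheta>0$ be sufficiently small and put $L=\vartheta^4d$. We will take $\vartheta=c\varepsilon$, so we may assume $L\ge1$; otherwise Theorems 1 and 2 are trivial. Note that $d/m\le\kappa\le1$.

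Let $\mathcal G$ be the event on which

$$|Zm/\kappa-1|\le\vartheta,\qquad G^2\le2L,\qquad Q\le JR+2L,$$

$$\langle r,w\rangle^2\le2LR,\qquad\langle\mu,w\rangle^2\le2LQ,$$

$$(1-\vartheta)m(1-\Phi)\le U_0\le2m,\qquad U_1\ge(1-2\vartheta)m(1-\Phi).$$

Then $\mathbb P(\mathcal G^c)\le Ce^{-L}$. Indeed, the bound on $Q$ follows from (4). The lower bound on $U_0$ follows from (F1) and $\mathbb ED_i\ge1-\Phi$. By (F2), $U_1$ stochastically dominates $U_0-\langle r,w\rangle^2/R$. The remaining conditions are Gaussian and chi-square tail bounds.

On $\mathcal G$,

$$U\ge bm/2,\qquad BU\ge(1-3\vartheta)\kappa(1-\Phi)R.\tag{6}$$

The first proposition shows that a single round cannot jump far past the limit.

**Proposition 1.** Let $s=\tau((1-\varepsilon/2)\kappa/2)>0$ and $\vartheta=c\varepsilon$, with $c$ a small absolute constant. From any state $t\ge s$, we have $t'\ge(1-\varepsilon/4)s$ except with probability $Ce^{-L}$, where $C$ is absolute.

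*Proof:* Put $S_0=S(s)$, so that $2s=(1-\varepsilon/2)\kappa S_0$.

*Case $\Phi(t)\le0.99$.* Take $b=0.01$. On $\mathcal G$, (5) and (6) give

$$\eta\le\frac{JR+2L}U+\frac{\sqrt{2LR}}{\sqrt t\,U}+\sqrt{\frac{2LB}{tU}}\le\frac B{(1-3\vartheta)\kappa S}+C\vartheta^2\sqrt{\frac Bt}+C\vartheta^4.$$

Since $S\ge S_0$ and $t\ge s$,

$$2\eta s\le\frac{1-\varepsilon/2}{1-3\vartheta}B+C\vartheta^2(B+s)\le B+C\vartheta^2s.$$

Therefore $t'\ge(1-\eta)^2s+B\ge(1-C\vartheta^2)s$.

*Case $\Phi(t)>0.99$.* Now $t\ge99S_0\ge198s$, and $\bar D\le2.5S_0/t$ in Lemma 1. Given the $V_i$, write $w$ as the sum of two independent centered Gaussian vectors, the first of which, $\tilde w$, has independent coordinates with variances $\min\{D_i,\bar D\}$. By (F2), $U_1$ stochastically dominates $\|\tilde w\|^2-\langle r,\tilde w\rangle^2/R$.

By (3), $\mathbb E\tilde w_i^2\ge0.99S_0/t$. Hence (F1) and a Gaussian tail bound give $tU_1\ge0.8mS_0$ except with probability $Ce^{-cm}$. Impose also the conditions on $Z$ and $G$ in $\mathcal G$. Since $R/U\ge(A/U)^2$, we obtain

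$$B\ge1.5\,s\Big(\frac A{U\sqrt t}\Big)^2.$$

Suppose that $t'<s$. Then $B<s$ and $|1-\eta|<1/14$. By (5),

$$\Big|\eta-\frac A{U\sqrt t}\Big|\le\sqrt{\frac{2Ls}{0.8mS_0}}\le\vartheta^2.$$

Thus $A/(U\sqrt t)\ge0.9$, which gives $B>s$, a contradiction. ∎

A rule may take arbitrarily short steps. For these we need error terms that vanish with the step.

**Proposition 2.** Suppose that $1-\Phi\ge b$ and $R\le R_0:=\vartheta dt/(\kappa+\Phi)^2$. On $\mathcal G$, we have $\eta^2t+B\le CR/m$ and

$$t'-t=\frac{\kappa R}m-\frac{2tQ}{U_0}+M+O(\vartheta)\frac{\kappa R+tQ}m,\tag{7}$$

where, for $|\alpha|\le\vartheta d/t$,

$$\mathbb E[e^{\alpha M}\mathbf 1_{\mathcal G}\mid V_1,\dots,V_m]\le\exp(C\vartheta|\alpha|\kappa R/m).\tag{8}$$

*Proof:* We have $JR=\Phi R/t\le\vartheta m$, so $Q\le3\vartheta m$. If $Q\le2JR$, then $tQ^2/R\le4\Phi^2R/t\le4\vartheta d$. Otherwise $Q\le4L$, and $tQ^2/R\le Q\le4L$. In both cases $A^2/R=O(\vartheta d)$. Also

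$$|U-U_0|\le2\sqrt{2LQ}+Q=O(\vartheta m).$$

By (5), it follows that $B=(1+O(\vartheta))\kappa R/m$ and

$$\eta^2t\le2A^2/U^2+2BG^2/U=O(\vartheta\kappa R/m).$$

Now $t'-t=B+\eta^2t-2\eta t$, and

$$-2\eta t=-\frac{2tQ}U-\frac{2\sqrt t\,\langle r,w\rangle}U-2G\sqrt{\frac{tB}U}.$$

Replacing $U$ by $U_0$ in the first term costs $O(\vartheta tQ/m)$. In the second term it costs at most

$$\frac{C\sqrt{tLR}\,(\sqrt{LQ}+Q)}{m^2}=C\frac{\sqrt{tQ\cdot\kappa R}}m\cdot\frac{L+\sqrt{LQ}}{m\sqrt\kappa}\le C\vartheta\frac{\kappa R+tQ}m,$$

because $m\sqrt\kappa\ge\sqrt{md}$. This proves (7) with

$$M=-\frac{2\sqrt t\,\langle r,w\rangle}{U_0}-2G\sqrt{\frac{tB}U}.$$

For (8), drop the condition on $G$ and integrate over $G$. The remaining conditions imply $B/U\le ZR/U\le CR/m^2$, so this contributes at most $\exp(C\alpha^2tR/m^2)$. Next retain only the condition $U_0\ge bm/2$, which is invariant under $w\mapsto-w$. By this symmetry, the first term of $M$ contributes at most

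$$\mathbb E\cosh\frac{4\alpha\sqrt t\,\langle r,w\rangle}{bm}\le\exp(C\alpha^2tR/m^2).$$

Finally, $|\alpha|t/m\le\vartheta\kappa$. ∎

#### 2) The Linear Model

To pass from one round to many, we use exponential drift arguments in the style of Hajek [25].

*Proof of Theorem 1:* Let $s$ and $\vartheta$ be as in Proposition 1, and put $s_1=(1-\varepsilon/2)s$. Lemma 1 gives $\tau((1-\varepsilon)\kappa/2)\le s_1$. We may therefore assume $s>0$, and it suffices to bound the probability of falling below $s_1$.

For $t\in[s_1,s]$, Lemma 1 gives

$$2t/S(t)\le\sqrt{s/t}\,(1-\varepsilon/2)\kappa\le(1-\varepsilon/4)\kappa.\tag{9}$$

In particular, $\Phi\le\min\{\kappa,1/3\}$. Put $\alpha=\vartheta d/s$. We claim that

$$\mathbb E[e^{-\alpha t'}\mathbf 1_{\mathcal G}]\le e^{-\alpha t}\qquad(s_1\le t\le s).\tag{10}$$

Suppose first that $R>R_0$. Then $Lt\le4\vartheta^3\kappa^2R$, and $BU\ge\kappa R/2$ on $\mathcal G$. By (5), (6), and (9),

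$$\begin{aligned}U(t'-t)&\ge BU-2tJR-4Lt-2\sqrt{2LtR}-2\sqrt{2LtBU}\\&\ge BU\Big(1-\frac{1-\varepsilon/4}{1-3\vartheta}-C\vartheta\Big)\ge0.\end{aligned}$$

Suppose next that $R\le R_0$. Apply (7), the lower bound on $U_0$, and (8). The resulting coefficient of $Q$ in the exponent is $O(\vartheta)$, so (4) applies and gives

$$\mathbb E[e^{-\alpha(t'-t)}\mathbf 1_{\mathcal G}]\le\exp\Big(-\frac{\alpha R}m\Big[(1-C\vartheta)\kappa-(1+C\vartheta)\frac{2t}S\Big]\Big)\le1.$$

This proves (10).

Call a round from $t<s$ good if $\mathcal G$ holds, and a round from $t\ge s$ good if the conclusion of Proposition 1 holds. That proposition also covers the initial fit, which is the outcome of selecting the first $m$ candidates from any state.

Stop the process $e^{-\alpha t_j}$ when $t_j<s_1$ first occurs, and set it to zero at any bad round up to that time. By (10) and Proposition 1, each round increases its expectation by at most $e^{-\alpha(1-\varepsilon/4)s}$. Markov's inequality now gives

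$$\mathbb P\{\min_{j\le T}t_j<s_1\}\le(T+1)\big(e^{-\vartheta\varepsilon d/4}+Ce^{-L}\big).\qquad∎$$

*Proof of Theorem 2:* Put $s=\tau((1+\varepsilon/2)\kappa/2)$, $s_2=(1+\varepsilon/8)s$, $\vartheta=c\varepsilon$, and $k=\vartheta d$. By Lemma 1,

$$\tau_-\le s\le\sigma^2,\qquad\tau((1+\varepsilon)\kappa/2)\ge(1+\varepsilon/3)s.$$

By Theorem 1 with $\varepsilon=1/2$, all iterates satisfy $t_j\ge\tau_-$ except with probability $CTe^{-cd}$. By (F3), $t_0\le2\kappa\|\xi\|^2/m$ except with probability $Ce^{-cd}$. Thus $t_0\le4\sigma^2$ outside the exceptional events allowed in the theorem.

Consider a round with $t\in[\tau_-,8\sigma^2]$. The residual density satisfies $e^{-r^2/(2t)}\varrho(0)\le\varrho(r)\le\varrho(0)$, and $h^2\le t$. By Lemma 3, except with probability $Ce^{-cm}$,

$$mh^2/576\le R\le4m^2h^2\le\vartheta t/4\le R_0.\tag{11}$$

Condition on such residuals. Each density $d\nu_{r_i}/d\nu_0$ then lies in $[e^{-\vartheta/2},e^{\vartheta/2}]$. By Bernstein's inequality, we may add the condition $U_0\le(1+3\vartheta)m(1-\Phi)$ to $\mathcal G$. Since $e^{-x}\le1-(1-\vartheta)x$ on $[0,\vartheta]$, we also have

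$$\mathbb Ee^{-\alpha Q}\le e^{-(1-2\vartheta)\alpha JR}\qquad(0\le\alpha\le1).\tag{12}$$

If $t\ge s$, then $2t/S\ge(1+\varepsilon/2)\kappa$. Use $(t'/t)^k\le e^{k(t'-t)/t}$ together with (7), (8), (11), and (12). This gives

$$\mathbb E[(t'/t)^k\mathbf 1_{\mathcal G}]\le\exp\Big(\frac{kR}{mt}\Big[(1+C\vartheta)\kappa-(1-C\vartheta)\frac{2t}S\Big]\Big)\le e^{-k\omega},$$

where $\omega=c\varepsilon\kappa h^2/\sigma^2$. If $t<s$, the squared step is at most $CR/m\le C\vartheta^5s$ on $\mathcal G$, so $t'\le s_2$.

Let $\mathcal A_j$ be the event that $t_0\le4\sigma^2$, that $t_0,\dots,t_{j-1}\in[\tau_-,8\sigma^2]$, and that (11) and $\mathcal G$ hold in the first $j$ rounds. Induction gives

$$\mathbb E[t_j^k\mathbf 1_{\mathcal A_j}]\le e^{-jk\omega}(4\sigma^2)^k+js_2^k.$$

Hence $\mathbb P(\mathcal A_j\cap\{t_j>8\sigma^2\})\le(j+1)2^{-k}$. For $j=T$, the choice of $T$ bounds the expectation by $(T+1)s_2^k$, so

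$$\mathbb P\big(\mathcal A_T\cap\{t_T>(1+\varepsilon/3)s\}\big)\le(T+1)e^{-c\varepsilon k}.$$

Summing the exceptional probabilities completes the proof. ∎

#### 3) The Kernel Method

*Proof of Theorem 3:* Constants may depend on everything except $m$ and $j$, and we may assume that $m$ is large. Write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the empirical inner product and norm. Put

$$\Lambda=m^{\gamma\varepsilon/100},\qquad\iota=m^{-2/\gamma-2}=\sqrt{m\lambda},\qquad\delta_j=f_j-f_\rho.$$

*Step 1: Hypothesis error.* Take any sample with $\|y\|_m^2\le m$. Let $f'$ solve (1), and put $\delta'=f'-f_\rho$. Comparison with $c=0$ gives $\|y-f'\|_m\le\sqrt m$ and $\|\delta'\|_K\le Cm/\lambda$.

Let $E:\mathcal H_K\to\mathbb R^m$ be evaluation at the sample. Let $g$ be the kernel expansion with coefficients $c=(EE^*+m\lambda I)^{-1}Ef_\rho$. The singular value decomposition gives $\|c\|_2\le\|f_\rho\|_K/(2\sqrt{m\lambda})$. Since $E(f_\rho-g)=m\lambda c$,

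$$\lambda\|c\|_1\le C\sqrt\lambda,\qquad\|g-f_\rho\|_m\le C\sqrt\lambda.$$

Optimality of $f'$ in the direction of $g$ gives $2\langle y-f',g-f'\rangle_m\le\lambda\|c\|_1$. Replacing $g$ by $f_\rho$, we obtain

$$\|\delta'\|_m^2\le\langle\xi,\delta'\rangle_m+C\iota.\tag{13}$$

*Step 2: A fixed subspace.* Divide $[0,1]^n$ into $\lceil\Lambda^{1/n}\rceil^n$ equal cubes. Let $\mathcal V$ be the space of piecewise polynomials of degree less than $k$. Then $\dim\mathcal V\le C\Lambda$, and $\|v\|_\infty\le C\sqrt\Lambda\|v\|$ on $\mathcal V$.

On the cube, $\|f\|_{C^k}\le C_k\|f\|_K$ for all $f\in\mathcal H_K$ [26, Cor. 4.36]. By Taylor's theorem, $f$ is within $C\Lambda^{-k/n}\|f\|_K$ of $\mathcal V$ in the uniform norm. Fix $k$, independently of $m$, so large that this distance is at most $\iota\lambda/m$ when $\|f\|_K\le Cm/\lambda$. In the inner products below, we may then treat the errors of the fits as elements of $\mathcal V$, at an additive cost $O(\iota)$.

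For the initial sample, $\|y\|_m^2\le m$ except with probability $C/m$. By the matrix Bernstein inequality, $\|v\|_m^2\ge\|v\|^2/2$ on $\mathcal V$ except with probability $C\Lambda e^{-cm/\Lambda}$. Also

$$\mathbb E\sup_{v\in\mathcal V,\ \|v\|\le1}\langle\xi,v\rangle_m^2\le C\Lambda/m.$$

By Markov's inequality and (13), $\|\delta_0\|^2\le C\Lambda m^{-3/4}\le h_0^2/2$ with probability at least $1-Cm^{-1/4}$.

*Step 3: Sample error.* Consider a round with $h=h_j$, $\delta=\delta_j$, $\|\delta\|\le h$, and $\|\delta\|_K\le Cm/\lambda$. Then $\|\delta\|_\infty\le C\sqrt\Lambda h=o(1)$. The residual density is $\varrho(r)=\int p(r+\delta(x))\,d\rho_X(x)$, so Lemma 3 applies with $\bar\varrho=p(0)$. Except with probability $Cme^{-c\Lambda}$, the sizes $\ell_i=|r_i|$ satisfy

$$\ell_i+\|\delta\|_\infty\le H:=C\sqrt\Lambda\,h,\qquad\frac1m\sum_i\ell_i^2\ge\frac{h^2}{576}.$$

In particular, $\|y\|_m^2\le m$, so Step 1 applies to the new fit.

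Acceptance depends only on the sizes of the residuals. Given these sizes and the acceptance decisions, the pairs $(x_i,\operatorname{sign}r_i)$ are independent, with laws proportional to $p(\pm\ell_i+\delta(x))\,d\rho_X(x)$. By Definition 2, each has density $1+O(H^\gamma)$ with respect to the product of $\rho_X$ and a fair sign.

With suprema over unit vectors of $\mathcal V$, define

$$\zeta=\sup_{v,v'}|\langle v,v'\rangle_m-\langle v,v'\rangle|,\qquad\Gamma=\sup_v\langle r,v\rangle_m.$$

The matrix Bernstein and Hilbert-space Hoeffding inequalities give, except with probability $C\Lambda e^{-c\Lambda}$,

$$\zeta\le C(H^\gamma+\Lambda/\sqrt m)\le1/4,\qquad\Gamma\le CH(H^\gamma+\Lambda/\sqrt m).$$

Call the round good if these bounds and the bounds on the $\ell_i$ hold.

Put $\delta'=\delta_{j+1}$ and $\Delta=\delta'-\delta$. Since $\xi_i=r_i+\delta(x_i)$, inequality (13) reads $\langle\Delta,\delta'\rangle_m\le\langle r,\delta'\rangle_m+C\iota$. In a good round, therefore,

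$$\begin{aligned}\|\delta'\|^2-\|\delta\|^2&=2\langle\Delta,\delta'\rangle-\|\Delta\|^2\\&\le2\langle r,\delta\rangle_m+2(\Gamma+\zeta h)\|\Delta\|-(1-2\zeta)\|\Delta\|^2+C\iota\\&\le2\langle r,\delta\rangle_m+Ch^2\Lambda^3(h^{2\gamma}+1/m).\end{aligned}\tag{14}$$

The cusp gives the first term a negative mean. For $a,\ell\ge0$ with $a+\ell\le H$,

$$p(a-\ell)-p(a+\ell)\ge c_1H^{\gamma-2}\int_{|a-\ell|}^{a+\ell}s\,ds=2c_1H^{\gamma-2}a\ell.$$

Apply this with $a=|\delta(x)|$. The normalizing constant of the conditional law is at most $2p(0)$, so

$$\mathbb E[r_i\delta(x_i)\mid\ell_i]\le-c\,\ell_i^2H^{\gamma-2}\|\delta\|^2.$$

Averaging over $i$ gives

$$\mathbb E[\langle r,\delta\rangle_m\mid\ell_1,\dots,\ell_m]\le-\omega_j\|\delta\|^2,\qquad\omega_j=ch_j^\gamma/\Lambda.\tag{15}$$

Since $|r_i\delta(x_i)|\le H^2$, the centered version of $\langle r,\delta\rangle_m$ is conditionally sub-Gaussian with variance proxy $H^4/m$.

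*Step 4: Iteration.* For all $j\le T$, we have $cm^{-1+\gamma\varepsilon/2}\le h_j^\gamma\le m^{-\gamma/4}$. Hence $\Lambda^3(h_j^{2\gamma}+1/m)=o(\omega_j)$ uniformly in $j$.

Put $X_j=\|\delta_j\|^2/h_j^2$, and recall that $h_j^2/h_{j+1}^2=e^{2/m}$. If $X_j\le1$ and the round is good, (14) and (15) give

$$X_{j+1}\le(1-\omega_j)X_j+\omega_j/4+M_j,$$

where $M_j$ is conditionally centered and sub-Gaussian with variance proxy $C\Lambda^2/m$. Since $\Lambda^3/m=o(\omega_j)$, convexity gives

$$\mathbb E[e^{\Lambda X_{j+1}}\mathbf 1_{\rm good}\mid\text{past}]\le e^{\Lambda((1-\omega_j)X_j+\omega_j/2)}\le(1-\omega_j)e^{\Lambda X_j}+\omega_je^{\Lambda/2}.$$

Let $\mathcal A_j$ be the event that the initial bounds of Step 2 hold, the first $j$ rounds are good, and $X_i\le1$ for $i<j$. By induction, $\mathbb E[e^{\Lambda X_j}\mathbf 1_{\mathcal A_j}]\le e^{\Lambda/2}$. Thus

$$\mathbb P(\mathcal A_j\cap\{X_j>1\})\le e^{-\Lambda/2}.$$

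A union bound over the $O(m\log m)$ rounds gives $\|\delta_T\|^2\le h_T^2\le m^{-2/\gamma+\varepsilon}$ with the stated probability.

Finally, while $X_j\le1$ and the earlier rounds are good, Lemma 3 shows that each acceptance takes at most $C\Lambda/h_j$ candidates, except with probability $e^{-\Lambda}$. The total is at most $C\Lambda m^2/h_T\le m^{2+1/\gamma}$. ∎

#### 4) The Examples

*Proof of Corollary 1:* For Gaussian noise, $S\equiv\sigma^2$, so $\tau(a)=a\sigma^2$.

In general, $\tau(a)\le a\sigma^2\to0$ as $a\to0$. If $\mathbb EV^{-3/2}<\infty$, then

$$\frac{\tau(a)}a=S(\tau(a))\to\frac{\mathbb EV^{-1/2}}{\mathbb EV^{-3/2}}=\frac{p(0)}{-p''(0)}.$$

For the remaining cases, differentiate the identity $\mathbb E(V+t)^{-1/2}=\sqrt{2\pi}\,\mathbb Ep(\sqrt t\,G)$ in $t$. This is justified because $|sp'(s)|\le p(0)$ for a Gaussian scale mixture. We obtain

$$\Phi(t)=\frac{\mathbb E[-\sqrt t\,G\,p'(\sqrt t\,G)]}{\mathbb Ep(\sqrt t\,G)}.$$

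For a cusp of order $\gamma$, this gives $\Phi(t)\asymp t^{\gamma/2}$ as $t\to0$. For Laplace noise, it gives $\Phi(t)\sim2\sqrt{t/\pi}/\sigma$. Since $\Phi(\tau(a))=a/(1+a)$, we get $\tau(a)\asymp a^{2/\gamma}$ and $\tau(a)\sim\pi\sigma^2a^2/4$, respectively.

In each case $1/\tau_-$ is polynomially bounded in $m$, so $T$ in Theorem 2 can be chosen polynomial. Since $d/\log m\to\infty$, the exceptional probabilities in Theorems 1 and 2 tend to zero. ∎

*Proof of Corollary 2:* Let $v_d=\sum_{k>d}(\theta_k^*)^2$. The omitted features add independent Gaussian noise. We are therefore in the linear model with variance $V+v_d$, and the total excess risk is $t+v_d$. The function $\Phi$ of this model is

$$\Phi_d(t)=\frac t{t+v_d}\,\Phi(t+v_d).$$

Put $d_*=\lceil m^{1/(1+\gamma q)}\rceil$. Both $v_{d_*}$ and $(d_*/m)^{2/\gamma}$ have the claimed order.

For $d\le d_*$, the lower bound follows from the term $v_d$. For $d>d_*$, apply Theorem 1 with $\varepsilon=1/2$. Its threshold $t$ satisfies $\Phi(t+v_d)\ge\Phi_d(t)\ge cd/m$. Hence $t+v_d\ge c(d_*/m)^{2/\gamma}$.

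For the upper bound, take $d=d_*$. The constant $b$ is bounded below uniformly in $d$, because $\Phi_d(t)\le\Phi(t+v_d)$. Also $\tau_-\ge\kappa v_d/4$, so Theorem 2 applies with polynomial $T$. Its threshold $t$ satisfies either $t\le v_d$ or $\Phi(t+v_d)\le2\Phi_d(t)\le Cd/m$. In both cases, $t+v_d$ is at most a constant times the claimed rate. ∎
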